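# Optimal Regret–Fairness Trade-offs for Online Meta-Learning in Changing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness-aware online learner in a changing environment should be accurate and fair on every time interval. For strongly convex losses and constraints, Zhao et al. (KDD 2022) give loss regret $O((\tau\log T)^{1/2})$ and long-term constraint violation $O((\tau T\log T)^{1/4})$ on intervals of length $\tau$. We improve these bounds to regret $\tilde O(\sqrt{\min\{d,\tau\}})$ and violation $O(1+\log\min\{d,\tau\})$, where $d$ is the number of parameters. Our regret bound is never larger in order than the earlier one. In fixed dimension, every interval has $O(\log T)$ regret and $O(1)$ violation. The constraints may change adversarially, the comparator has to be fair only on the interval in question, and Slater's condition is not needed.

We also prove lower bounds. The violation bound is optimal up to a constant factor. For any violation budget $V$ of at least this order, the minimax interval regret is $\sqrt{\min\{d,\tau,T/V\}}$ up to logarithmic factors. The upper bounds come from a meta-learner whose unnormalized expert weights store the constraint slack earned so far.

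## 1 Introduction

Decision systems such as loan screening are trained on data that arrive over time. When the population shifts, the most accurate model changes, and so does the set of models that treat protected groups equally. A guarantee over the whole horizon can hide a long period of inaccurate or biased decisions.

Zhao et al. [1] address this with FairSAR, a strongly adaptive regret with long-term fairness constraints. Their algorithm FairSAOML comes with bounds of $O((\tau\log T)^{1/2})$ on regret and $O((\tau T\log T)^{1/4})$ on violation. The journal version [2] has the same rates. Both papers assume strong convexity, under which logarithmic rates are now known for static regret with constraints [12, 13] and for adaptive regret without constraints [4]. It is natural to ask whether such rates survive when both requirements are imposed.

In this paper we show that the answer depends on the dimension. In fixed dimension, logarithmic regret and constant violation are possible on all intervals. In general there is a threshold near $\sqrt d$. Interval regret slightly above it allows violation $O(\log 2d)$, while interval regret below a small multiple of it forces violation linear in $T$.

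The main difficulty is that regret can be very negative on a long interval, because few models are fair throughout it. A bound on a weighted sum of regret and violation then says little about violation. Nor can the learner use its accumulated advantage to buy fairness later, since it is also judged on the later interval alone.

Our algorithm, FairBank, earns constraint slack before it takes risks. It keeps an *anchor* with small violation, and it moves away from the anchor only by a distance proportional to the slack it has stored. Our contributions are as follows.

- We bound the violation by $O(1+\log\min\{d,\tau\})$ and the regret by $\tilde O(\sqrt{\min\{d,\tau\}})$, for all intervals at once. A tolerance parameter trades one against the other (Theorem 1).
- We give a first-order variant that keeps $O(\log^2T)$ experts awake. It has violation $O(\log 2\tau)$ and regret $O(\sqrt\tau+\log T\log^22\tau)$ in every dimension (Theorem 2).
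- We prove lower bounds that match Theorem 1 up to a constant for violation, and up to logarithms along the trade-off (Theorem 3 and Corollary 1).

## 2 Related Work

**Changing environments in online learning.** Hazan and Seshadhri [4] introduced adaptive regret and obtained logarithmic bounds for curved losses. Strongly adaptive regret and geometric covering intervals are due to Daniely et al. [5]. Jun et al. [6] attain $O(\sqrt{\tau\log T})$ for convex losses. These works assume a fixed, known feasible set. Garber and Kretzu [7] allow changing convex constraints and use the same interval-wise comparator as we do. With a linear optimization oracle, they obtain regret $\tilde O(T^{3/4})$ and violation $O(T^{7/8})$ on every interval.

**Online learning with long-term constraints.** Mahdavi et al. [10] studied fixed constraints that need to hold only in aggregate. For adversarial constraints and strongly convex losses, Sinha and Vaze [11] obtain static regret $O(\log T)$ and violation $O(\sqrt{T\log T})$. Their violation becomes logarithmic if the regret is nonnegative, and they also study constraint satisfaction without losses. Sarkar and Sinha [12] make both quantities logarithmic in fixed dimension. Sarkar and Chakrabartty [13] make the dependence on $d$ polynomial through nested convex body chasing.

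The results in [7, 11–13] control the *clipped* violation, the sum of positive parts, for constraints that are only convex. As in [1], we control the signed sum for strongly convex constraints. Our theorems therefore do not imply theirs. Conversely, [11–13] give no regret guarantee on subintervals.

**Online meta-learning.** Finn et al. [8] showed that a small adaptation step preserves strong convexity. FairFML [3] added fairness constraints under static regret, and FairSAOML [1, 2] extended this to intervals. The last two papers are the closest to ours.

**Techniques we build on.** Our weight update modifies Prod [14] with sleeping experts [15]. The anchor uses Polyak's feasibility step, which Hutchinson and Alizadeh [16] applied to constrained online learning. Steiner points and Gaussian-weighted centroids for nested sets come from Bubeck et al. [17]. The experts also use continuous exponential weights [18] and curvature-adapted gradient descent [19]. Building a budget before taking a risk is familiar from conservative bandits [20]. The new ingredients are the use of the total expert weight as a trust radius, and experts that replenish this weight at no net cost.

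## 3 Preliminaries

### 3.1 Notations

We write $[T]=\{1,\dots,T\}$ with $T\ge2$, and $[x]_+=\max\{x,0\}$. Norms are Euclidean, $B(c,r)$ is a closed ball, and $\Pi_X$ is projection onto $X$. Logarithms are natural unless a base is shown, and $\tilde O$ hides powers of $\log T$. For a $G$-Lipschitz convex function, $\nabla$ denotes a subgradient of norm at most $G$.

Let $A\subset\mathbb R^d$ be nonempty, compact and convex. Its *circumcenter* and *circumradius* are the center and radius of its smallest enclosing ball. With $\Psi_A(\xi)=\max_{z\in A}\langle \xi,z\rangle$ and $\xi$ standard Gaussian, its *Steiner point* is
$$\operatorname{st}(A)=\mathbb E[\nabla\Psi_A(\xi)]=\mathbb E[\xi\,\Psi_A(\xi)].$$
The circumcenter and the Steiner point both lie in $A$.

### 3.2 Fairness-Aware Online Meta-Learning

In round $t$, the learner chooses $\theta_t\in\mathcal B\subset\mathbb R^d$. A task is then revealed, with support data $\mathcal D_t^S$ and validation data $\mathcal D_t^V$. A base learner $\mathcal G_t$ adapts the parameter to the support data. The loss and the $m$ fairness functions are
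$$F_t(\theta)=f_t\big(\mathcal G_t(\theta,\mathcal D_t^S),\mathcal D_t^V\big),\qquad H_{t,i}(\theta)=g_i\big(\mathcal G_t(\theta,\mathcal D_t^S),\mathcal D_t^V\big),\quad i\in[m].$$
A parameter is fair for task $t$ if $H_{t,i}(\theta)\le0$ for all $i$. The learner sees these functions after choosing $\theta_t$. Our upper bounds hold for every realized sequence, so the tasks may be chosen adaptively.

## 4 Methodology

### 4.1 Settings and Problem Formulation

For an interval $I\subseteq[T]$, let
$$\Theta_I=\{u\in\mathcal B: H_{t,i}(u)\le0\ \text{ for all }t\in I,\ i\in[m]\}.$$
Call $I$ *feasible* if $\Theta_I\neq\emptyset$. With $I$ ranging over feasible intervals of length at most $\tau$, define
$$\operatorname{FairSAR}(T,\tau)=\max_I\max_{u\in\Theta_I}\sum_{t\in I}\big(F_t(\theta_t)-F_t(u)\big),\qquad \operatorname{Vio}(T,\tau)=\max_I\max_{i\in[m]}\sum_{t\in I}H_{t,i}(\theta_t).$$

The proof in [1] uses that its comparator satisfies $g_i(\mathcal G_t(\theta^*))\le0$ on the interval. The set $\Theta_I$ consists of all such comparators. If some parameter is fair in every round, then all intervals are feasible, but we do not require this.

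We describe the algorithm in normalized units, justified in Section 5. The diameter of $\mathcal B$ is at most $1$, and all $F_t,H_{t,i}$ are $1$-Lipschitz and $\mu$-strongly convex with $\mu\le1$. Fix a tolerance $\varepsilon\in[0,1]$, with default value $0$, and put
$$H_t=\max_iH_{t,i}-\varepsilon,\qquad \eta=2^{-15}\mu,\qquad \Lambda=\frac{3}{32\eta}.$$
The function $H_t$ is also $1$-Lipschitz and $\mu$-strongly convex.

### 4.2 The Anchor and the Meta-Learner

Let $K_1=\mathcal B$. After round $t$, set $K_{t+1}=K_t\cap\{H_t\le0\}$ if this set is nonempty. Otherwise set $K_{t+1}=\mathcal B$ and call $t$ a *reset*. The anchor $c_t$ is the circumcenter of $K_t$ if the circumradius exceeds $1/d$, and it is $\operatorname{st}(K_t)$ otherwise.

The meta-learner has $N$ experts. Each is awake on one interval, and at least one is awake in every round.

> **Algorithm 1: FairBank**
>
> Give each expert weight $1/N$. For $t=1,\dots,T$:
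>
> 1. Compute the anchor $c_t$ and the total weight $W_t=\sum_{E\text{ awake}}w_{t,E}$.
> 2. Obtain from each awake expert a proposal $y_{t,E}\in\mathcal B\cap B(c_t,4W_t)$.
> 3. Play $\theta_t=W_t^{-1}\sum_{E\text{ awake}}w_{t,E}\,y_{t,E}$ and observe the task.
> 4. Set $\kappa_t=1/4$ if $W_t<2$, and $\kappa_t=0$ otherwise. For each awake expert, set
> $$h_{t,E}=\max\left\{\frac{H_t(y_{t,E})-[H_t(c_t)]_+}{16W_t},\,-\kappa_t\right\},$$
> $$w_{t+1,E}=w_{t,E}\Big(1-h_{t,E}+\eta\langle\nabla F_t(\theta_t),\theta_t-y_{t,E}\rangle\Big).$$
> The other weights do not change.

The weights are never normalized. The loss terms only move weight between experts. Violation beyond that of the anchor removes weight, and slack creates it.

### 4.3 Experts That Spend and Save

In each round, an awake expert is either *idle*, in which case it proposes $c_t$, or in a *stage*. A stage is a run of rounds $[a,b]$ with a scale $\Delta\le2$ such that $\|c_t-c_a\|\le\Delta$ throughout. During a stage, the expert maintains two points $z_t,z_t'$ in $X=\mathcal B\cap B(c_a,3\Delta)$ and proposes
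$$y_t=\begin{cases}z_t&\text{if }W_t\ge\Delta\quad(\text{spending}),\\[2pt] c_t+\dfrac{W_t}{2\Delta}(z_t'-c_t)&\text{if }W_t<\Delta\quad(\text{saving}).\end{cases}$$
Both proposals lie in $X\cap B(c_t,4W_t)$. The point $z_t$ aims at small loss and small violation. The point $z_t'$ aims only to satisfy the constraint $\widehat H_t\le0$, where
$$\widehat H_t(z)=H_t(z)-\frac\mu4\|z-c_t\|^2+\frac{\mu\Delta^2}{64}.$$
This function is $2$-Lipschitz and $\mu/2$-strongly convex on $\mathcal B$. We use two types of expert.

**Gradient experts.** Both points start each stage at $c_a$. A point that is fed a function $\ell_t$ with weight $\beta_t$ moves by
$$z\leftarrow\Pi_X\Big(z-\frac{4\nabla\ell_t(z)}{\mu S_t}\Big).$$
Here $S_t$ is $\Delta^{-2}$ plus the weights fed to that point so far in the stage, including $\beta_t$.

Put $\lambda=\Lambda/\Delta$ and $\lambda_t=\lambda\mathbf 1[H_t(z_t)>0]$. After a spending round, $z$ is fed
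$$\ell_t=\frac{F_t+\lambda_tH_t}{1+\lambda},\qquad \beta_t=\frac{1+\lambda_t}{1+\lambda}.$$
After a saving round with $\widehat H_t(z_t')>0$, the point $z'$ is fed $\ell_t=\widehat H_t/2$ with $\beta_t=1$.

**Centroid experts.** Let $n$ be the length of the expert's interval, $\zeta=n^{-2}$, and $\alpha=\sqrt d/(5\Lambda)$. The expert keeps a single unnormalized density $\pi$ across all its stages. Initially $\pi$ is the uniform probability density on $\mathcal B$.

- At the start of a stage, $\pi(z)$ is multiplied by $\mathbf 1[z\in X]\exp(-d\|z-c_a\|^2/(2\Delta^2))$.
- After a spending round, $\pi(z)$ is multiplied by $\mathbf 1[H_t(z)\le\zeta]\exp(-\alpha F_t(z))$.

The point $z_t$ is the mean of the normalized density, and
$$z_t'=\operatorname{st}\big(\{z\in X:\widehat H_q(z)\le0\text{ for }a\le q<t\}\big).$$
If either point is undefined, the expert idles from then on. This does not happen to the experts used in the analysis.

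### 4.4 The Expert Pool

FairBank has one expert of each type for each interval $I\subseteq[T]$ and each
$$\delta\in\{2^{-j}:0\le j\le\lceil\log_2|I|\rceil\}.$$
Thus $\log N=O(\log T)$. For $t\in I$, let $\Delta_t$ be the least integer power of two that is at least $\max\{\delta,\operatorname{diam}K_t\}$. Let $\vartheta=|I|^{-1/2}$ for a gradient expert and $\vartheta=|I|^{-1}$ for a centroid expert.

The expert becomes permanently idle once $\Delta_t\le\vartheta$, or after a reset in $I$. Before that, its stages are the maximal runs on which $\Delta_t$ is constant. These are valid stages, because $c_t\in K_t\subseteq K_a$ and $\operatorname{diam}K_a\le\Delta$.

### 4.5 An Efficient Variant

FairBank-Lite runs Algorithm 1 with $\varepsilon=0$, an arbitrary $c_1\in\mathcal B$, and the anchor
$$c_{t+1}=\Pi_{\mathcal B}\big(c_t-[H_t(c_t)]_+\nabla H_t(c_t)\big).$$
Each dyadic interval $[(i-1)2^k+1,\,i2^k]\subseteq[T]$ has one expert that always idles. It also has one gradient expert for each power of two $\Delta\in[1/T,2]$. That expert has a single stage of scale $\Delta$, starting at the first round $a$ of its interval. It becomes permanently idle when $\|c_t-c_a\|>\Delta$.

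## 5 Analysis

**Assumption 1 (Convex domain).** The set $\mathcal B$ is compact and convex, has nonempty interior, and has diameter at most $S$.

**Assumption 2 (Lipschitz continuity and strong convexity).** Every $F_t$ and $H_{t,i}$ is $G$-Lipschitz and $\mu$-strongly convex on $\mathcal B$.

Assumption 2 follows from the regularity conditions of [1] and a small adaptation step, which Lemma 1 of [1] also requires. We verify this in Lemma 1 below. We use smoothness for nothing else.

Dividing parameters by $S$ and function values by $GS$ gives the normalized units of Section 4, with $\mu$ replaced by $\min\{1,\mu S/G\}$. Theorems 1 and 2 are stated in these units. Hidden constants depend only on the normalized $\mu$, and not on $d,m,\tau,T$ or $\varepsilon$. Define
$$\chi(\tau)=\sqrt{d\min\{d,\log2\tau\}}.$$

**Theorem 1.** *Under Assumptions 1 and 2, FairBank with tolerance $\varepsilon\in[0,1]$ satisfies, for all $\tau\in[T]$ simultaneously,*
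$$\operatorname{FairSAR}(T,\tau)\le O\left(\log T+\min\left\{\sqrt\tau,\ \ \chi(\tau)\log2\tau,\ \ \frac{\log(2+\varepsilon\tau)}{\sqrt\varepsilon}\right\}\right),$$
$$\operatorname{Vio}(T,\tau)\le\varepsilon\tau+\frac4\mu\log\min\{d,\tau\}+63.$$
*For $\varepsilon=0$, the last entry of the minimum is omitted.*

**Theorem 2.** *Under Assumptions 1 and 2, FairBank-Lite satisfies, for all $\tau\in[T]$ simultaneously,*
$$\operatorname{FairSAR}(T,\tau)\le O\big(\sqrt\tau+\log T\,\log^22\tau\big),\qquad \operatorname{Vio}(T,\tau)\le\frac2\mu\log\tau+58.$$

For the lower bounds, let $\mathcal Q$ be the following class of task sequences. The domain is the unit ball, $m=1$, the base learner is the identity, and $[T]$ is feasible. Every loss and constraint is $4$-Lipschitz and equals $\|\theta\|^2$ plus an affine function. These functions also meet the smoothness conditions of [1].

**Theorem 3.** *The following hold for every learner, possibly randomized.*

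*(a) Let $7\le n\le\min\{d-1,T\}$. If $\mathbb E\operatorname{FairSAR}(T,n)\le\sqrt n/16$ on every sequence in $\mathcal Q$, then some sequence in $\mathcal Q$ has*
$$\mathbb E\operatorname{Vio}(T,T)\ge\lfloor T/n\rfloor/32.$$

*(b) For each $\tau\in[T]$, some sequence in $\mathcal Q$ has*
$$\mathbb E\operatorname{Vio}(T,\tau)\ge\tfrac3{16}\big\lfloor\log_4(3\min\{d,\tau\}+1)\big\rfloor.$$

**Corollary 1.** *There is an absolute constant $C\ge2$ with the following property. Let $d\ge8$, $7\le\tau\le T$, and $C\log(2\min\{d,T\})\le V\le T/448$. Among learners that guarantee $\operatorname{Vio}(T,T)\le V$ on $\mathcal Q$, the least worst-case value of $\operatorname{FairSAR}(T,\tau)$ is*
$$\sqrt{\min\{d,\ \tau,\ T/V\}}$$
*up to a factor $O(\log^{3/2}T)$. One learner attains this for all such $\tau$.*

The proofs are in Appendices A–C.

**Table 1.** Comparison of bounds. The notation $O_d$ hides dependence on $d$. Starred bounds are for clipped violation with convex constraints, and [7] also allows losses that are only convex.

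| Method | Comparator | Loss regret | Violation |
|---|---|---|---|
| FairFML [3] | static | $O(\log T)$ | $O(\sqrt{T\log T})$ |
| [11] | static | $O(\log T)$ | $O(\sqrt{T\log T})$ * |
| [12, 13] | static | $O_d(\log T)$ | $O_d(\log T)$ * |
| [7] | per interval | $\tilde O(T^{3/4})$ | $O(T^{7/8})$ * |
| FairSAOML [1, 2] | per interval | $O(\sqrt{\tau\log T})$ | $O((\tau T\log T)^{1/4})$ |
| Theorem 1, $\varepsilon=0$ | per interval | $\tilde O(\sqrt{\min\{d,\tau\}})$ | $O(1+\log\min\{d,\tau\})$ |
| Theorem 1, $\varepsilon=0$, fixed $d$ | per interval | $O_d(\log T)$ | $O_d(1)$ |
| Theorem 2 | per interval | $O(\sqrt\tau+\log T\log^22\tau)$ | $O(\log2\tau)$ |

**Discussion for Upper Bounds.** Regret on $\tau$ rounds is at most $\tau$, and $\min\{\tau,\log T\}\le\sqrt{\tau\log T}$. Theorem 1 therefore always implies the regret rate of [1]. With $\varepsilon=0$, its violation bound does not depend on $T$. For fixed $d$, the regret $O(\log T)$ is optimal at $\tau=T$ even without constraints [9].

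**Discussion for Lower Bounds.** Theorem 3(b) places no requirement on regret. The violation of FairBank with $\varepsilon=0$ is thus optimal even among learners that ignore accuracy. Theorem 3(a) shows that logarithmic interval regret cannot be combined with small violation uniformly in $d$. For $d\ge T^{2/3}$, the best common bound on regret and violation is $T^{1/3}$ up to logarithms.

**Complexity.** FairBank has polynomially many experts, but it uses exact diameters, circumcenters, centroids and Steiner points. We make no running-time claim for it. FairBank-Lite has $O(\log^2T)$ awake experts. In each round, each of them uses $O(1)$ evaluations of $F_t$, $H_t$ and their subgradients, and at most one projection onto the intersection of $\mathcal B$ with a ball. It never projects onto the fairness constraints.

## 6 Conclusion

For fairness-aware online meta-learning in changing environments, we determined the optimal long-term violation up to a constant, and its trade-off with interval regret up to logarithms. Like the theorem of [1], our results concern signed violation and strongly convex constraints. In particular, they do not cover a linearized parity constraint unless it is regularized. It remains open to remove the logarithmic gap in Corollary 1 and to attain the $\sqrt d$ rate with first-order updates.

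## Appendix A. Proof of Theorem 1

We first connect Assumption 2 to the conditions of [1], following the argument of [8].

**Lemma 1.** *Let $\mathcal G(\theta)=\theta-\gamma\nabla\psi(\theta)$, where $\psi$ is $\beta$-smooth with $\rho$-Lipschitz Hessian. Let $\varphi$ be differentiable, $L$-Lipschitz and $\mu_0$-strongly convex on a convex set containing $\mathcal G(\mathcal B)$. If $0\le\gamma\le\min\{1/(2\beta),\mu_0/(8L\rho)\}$, then $\varphi\circ\mathcal G$ is $3L/2$-Lipschitz and $\mu_0/8$-strongly convex on $\mathcal B$.*

In [1], $\psi$ is the Lagrangian on the support data, and $\varphi$ is $f_t$ or $g_i$.

*Proof.* We have $\frac12\|y-x\|\le\|\mathcal G(y)-\mathcal G(x)\|\le\frac32\|y-x\|$, which gives the Lipschitz bound. The first-order Taylor remainder of $\mathcal G$ has norm at most $\gamma\rho\|y-x\|^2/2$. Hence
$$\varphi(\mathcal G(y))-\varphi(\mathcal G(x))-\langle\nabla(\varphi\circ\mathcal G)(x),y-x\rangle\ge\Big(\frac{\mu_0}8-\frac{L\gamma\rho}2\Big)\|y-x\|^2\ge\frac{\mu_0}{16}\|y-x\|^2.\qquad\square$$

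### A.1 The anchor

The next lemma is the Steiner point bound of [17]. We include its proof.

**Lemma 2.** *If $A_0\supseteq\dots\supseteq A_n$ are nonempty compact convex subsets of a ball of radius $r$, then*
$$\sum_{j=1}^n\|\operatorname{st}(A_{j-1})-\operatorname{st}(A_j)\|\le2r\sqrt{d\min\{d,4\log2n\}}.$$

*Proof.* Let $e_j$ be a unit vector in the direction of the $j$th difference, and let $Y=\max_j|\langle e_j,\xi\rangle|$. The functions $\Psi_{A_{j-1}}-\Psi_{A_j}$ are nonnegative, and their sum at $\xi$ is at most $2r\|\xi\|$. The left side therefore equals
$$\sum_j\mathbb E\big[\langle e_j,\xi\rangle(\Psi_{A_{j-1}}(\xi)-\Psi_{A_j}(\xi))\big]\le2r\,\mathbb E[Y\|\xi\|]\le2r\sqrt{d\,\mathbb EY^2}.$$
Now $\mathbb EY^2\le\mathbb E\|\xi\|^2=d$. Also $\exp(\mathbb EY^2/4)\le\sum_j\mathbb E\exp(\langle e_j,\xi\rangle^2/4)=\sqrt2\,n$. $\square$

Write $v_t=[H_t(c_t)]_+$. For every $u\in\mathcal B$ with $H_t(u)\le0$,
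$$v_t\le\|c_t-u\|,\qquad \|c_t-v_t\nabla H_t(c_t)-u\|^2\le(1-\mu v_t)\|c_t-u\|^2.\tag{1}$$
The first bound is Lipschitz continuity. The second is trivial if $v_t=0$. If $v_t>0$, expand the square and use $\langle\nabla H_t(c_t),c_t-u\rangle\ge v_t+\frac\mu2\|c_t-u\|^2$.

**Lemma 3.** *On an interval of length $n$ with no reset, $\sum_tv_t\le\frac2\mu\log\min\{d,n\}+3$.*

*Proof.* Let $r_t\le1$ be the circumradius of $K_t$, and let $k=\min\{d,n\}$. The radii are nonincreasing. Applying (1) to a point of $K_{t+1}$ gives $v_t\le\min\{1,2r_t\}$.

The rounds with $r_t>1/k$ form an initial segment, on which $c_t$ is the circumcenter. On this segment, (1) applied to all $u\in K_{t+1}$ gives $r_{t+1}^2\le e^{-\mu v_t}r_t^2$. All rounds of the segment but the last thus contribute at most $\frac2\mu\log k$ in total. The last contributes at most $1$.

The remaining rounds contribute at most $2$. If $k=n$, this follows from $v_t\le2/n$. If $k=d$, then $v_t\le\|\operatorname{st}(K_t)-\operatorname{st}(K_{t+1})\|$, and Lemma 2 applies with $r=1/d$. $\square$

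### A.2 The meta-learner

Define the *cost* of expert $E$ against $u$ in round $t$ as
$$C_{t,E}(u)=F_t(y_{t,E})-F_t(u)+\frac1\eta\Big(\frac{h_{t,E}}2+[h_{t,E}]_+\Big).$$

**Lemma 4.** *Run Algorithm 1 with any anchors in $\mathcal B$ and any admissible proposals. Every interval $I$ satisfies*
$$\sum_{t\in I}H_t(\theta_t)\le\sum_{t\in I}v_t+56.\tag{2}$$
*If $I$ is the interval of expert $E$, then for every $u\in\mathcal B$,*
$$\sum_{t\in I}\big(F_t(\theta_t)-F_t(u)\big)\le\frac{\log4N}\eta+\sum_{t\in I}C_{t,E}(u).\tag{3}$$

*Proof.* Put $q_{t,E}=\langle\nabla F_t(\theta_t),\theta_t-y_{t,E}\rangle$. Since $\|y_{t,E}-c_t\|\le4W_t$, we have $|h_{t,E}|\le1/4$. Also $|\eta q_{t,E}|\le1/4$, so all weights stay positive.

Consider the experts whose intervals end at or after $t$. Let $M_t$ and $M_t'$ be their total weights before and after the update in round $t$. Then $M_1=1$, $M_t\le W_t+1$, and $M_{t+1}\le M_t'$. The choice of $\theta_t$ gives $\sum_{E\text{ awake}}w_{t,E}q_{t,E}=0$, so
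$$M_t'=M_t-\sum_{E\text{ awake}}w_{t,E}h_{t,E}.$$
If $W_t<2$, then $M_t'\le W_t+1+W_t/4\le7/2$. Otherwise all $h_{t,E}$ are nonnegative, and $M_t'\le M_t$. By induction, $M_t,M_t'\le7/2$ for all $t$.

By convexity of $H_t$,
$$H_t(\theta_t)-v_t\le\sum_{E\text{ awake}}\frac{w_{t,E}}{W_t}\big(H_t(y_{t,E})-v_t\big)\le16(M_t-M_t')\le16(M_t-M_{t+1}).$$
Summing over $I$ proves (2).

Now fix $E$ and drop its index. Its weight starts at $1/N$ and ends below $4$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log4N\ge\sum_{t\in I}\big(\eta q_t-2\eta^2q_t^2-h_t-2h_t^2\big).$$
Strong convexity and $2\eta\le\mu/2$ give
$$q_t-2\eta q_t^2\ge q_t-\tfrac\mu2\|\theta_t-y_t\|^2\ge F_t(\theta_t)-F_t(y_t).$$
Finally, $h_t+2h_t^2\le h_t+|h_t|/2=h_t/2+[h_t]_+$. This proves (3). $\square$

### A.3 The experts

Call a stage $[a,b]$ of scale $\Delta$ *good for $u$* if the following hold.

- **(G1)** $\|u-c_a\|\le2\Delta$, and $H_t(u)\le0$ for $a\le t\le b$.
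- **(G2)** Some $u'\in\mathcal B$ has $\|u'-c_a\|\le2\Delta$ and $\widehat H_t(u')\le0$ for $a\le t<b$.

The next lemma is the key step. In a saving round, the growth of the expert's weight pays for its entire excess loss.

**Lemma 5.** *An idle round costs at most $\|c_t-u\|$. In a stage that is good for $u$,*
$$C_t(u)\le\begin{cases}F_t(z_t)-F_t(u)+\dfrac\Lambda\Delta[H_t(z_t)]_+&\text{in a spending round},\\[6pt] \dfrac\Lambda\Delta[\widehat H_t(z_t')]_+&\text{in a saving round}.\end{cases}$$
*Each saving round of such a stage costs at most $6\Lambda$.*

*Proof.* In an idle round, $h_t\le0$. In a spending round, $W_t\ge\Delta$ gives $h_t\le[H_t(z_t)]_+/(16\Delta)$. The first two claims follow.

In a saving round, put $\omega=W_t/(2\Delta)\le1/2$. By strong convexity,
$$\begin{aligned}H_t(y_t)&\le(1-\omega)H_t(c_t)+\omega H_t(z_t')-\frac\mu2\omega(1-\omega)\|z_t'-c_t\|^2\\&\le v_t+\omega\Big(\widehat H_t(z_t')-\frac{\mu\Delta^2}{64}\Big).\end{aligned}$$
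Since $W_t<\Delta\le2$, we have $\kappa_t=1/4\ge\mu\Delta/2048$. Therefore
$$h_t\le\frac{[\widehat H_t(z_t')]_+}{32\Delta}-\frac{\mu\Delta}{2048},\qquad \frac1\eta\Big(\frac{h_t}2+[h_t]_+\Big)\le\frac\Lambda\Delta[\widehat H_t(z_t')]_+-8\Delta.$$
By (G1), every point of $X$ is within $5\Delta$ of $u$. Hence $F_t(y_t)-F_t(u)\le5\Delta$, which proves the bound for saving rounds. For the same reason, $\widehat H_t(z_t')\le H_t(z_t')+\Delta\le6\Delta$, which proves the last claim. $\square$

**Lemma 6.** *For a gradient expert, a stage of at most $n$ rounds that is good for $u$ costs $O(\Delta^{-1}\log(2+n\Delta^2))$.*

*Proof.* Put $\nu=\mu/4$. Each function fed with weight $\beta_t\le1$ is $\beta_t$-Lipschitz and $\nu\beta_t$-strongly convex. If the point moves from $z$ to $z^+$, the projection inequality gives, for every $x\in X$,
$$\ell_t(z)-\ell_t(x)\le\frac\nu2\Big((S_t-\beta_t)\|z-x\|^2-S_t\|z^+-x\|^2\Big)+\frac{\beta_t^2}{2\nu S_t}.$$
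The first term telescopes, and $\sum_t\beta_t/S_t\le\log(1+n\Delta^2)$. So if $\|x-c_a\|\le2\Delta$, the regret against $x$ on any initial segment of the fed functions is at most
$$\Gamma=2\nu+\frac{\log(1+n\Delta^2)}{2\nu}.$$

Take $x=u$ for the point $z$. By (G1) and Lemma 5, the spending rounds cost at most $(1+\lambda)\Gamma$. Take $x=u'$ for the point $z'$. By (G2) and Lemma 5, the saving rounds before $b$ cost at most $2\lambda\Gamma$. Round $b$, if it is a saving round, adds at most $6\Lambda$. The claim follows from $\lambda=\Lambda/\Delta$ and $\Delta\le2$. $\square$

For centroid experts we use two published facts about a log-concave probability density with mean $\bar z$.

- **(F1)** Every closed halfspace containing $\bar z$ has probability at least $1/e$ [21].
- **(F2)** If the negative log-density is $\sigma^{-2}$-strongly convex on its convex support, then the covariance is at most $\sigma^2$ times the identity [22].

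Fact (F2) also applies to every exponential tilt of the density. The covariances of these tilts are the Hessians of the log moment generating function. Hence
$$\mathbb E\,e^{\langle x,z-\bar z\rangle}\le e^{\sigma^2\|x\|^2/2}\quad\text{for all }x\in\mathbb R^d.\tag{4}$$

**Lemma 7.** *Consider a centroid expert on an interval of length $n$. If all stages prescribed in Section 4.4 are good for $u$, then its points are always defined, and its stages cost $O(\chi(n)\log2n)$ in total.*

*Proof.* The scales are distinct powers of two in $(1/n,1]$, so there are $P\le\log_22n$ stages.

*Saving rounds.* By (G2), the sets defining $z_a',\dots,z_b'$ all contain $u'$. For $t<b$, we have $\widehat H_t(z_{t+1}')\le0$, so $[\widehat H_t(z_t')]_+\le2\|z_t'-z_{t+1}'\|$. By Lemma 2 with $r=3\Delta$, these terms sum to at most $24\Delta\chi(n)$. By Lemma 5, the saving rounds of all stages cost at most $P\Lambda(24\chi(n)+6)$.

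*A lower bound on the mass of $\pi$.* Let $U=u+\zeta(\mathcal B-u)$, which has initial mass $\zeta^d$. Its points are within $\zeta<\Delta$ of $u$. By (G1), they lie in $X$ in every stage and satisfy $H_t\le\zeta$ in every spending round. Thus $\pi$ stays positive on $U$, and $z_t$ is always defined. Each Gaussian factor is at least $e^{-9d/2}$ on $U$. With sums taken over spending rounds, the final mass $Z$ satisfies
$$\log Z\ge-2d\log n-\tfrac92dP-\alpha\sum_tF_t(u)-\alpha n\zeta.\tag{5}$$

*An upper bound on the mass.* Let $t$ be the $k$th spending round. The normalized density meets the hypothesis of (F2) with
$$\sigma^{-2}=\frac d{\Delta_t^2}+\alpha\mu(k-1)\ge\max\Big\{\frac d{\Delta_t^2},\ \alpha\mu k\Big\},$$
where we used $\alpha\mu\le d$ and $\Delta_t\le1$.

Let $p$ be the probability of $\{H_t\le\zeta\}$, and let $b_t=[H_t(z_t)-\zeta]_+$. If $b_t>0$, this event implies $\langle\nabla H_t(z_t),z-z_t\rangle\le-b_t$. Then (F1) gives $p\le1-1/e$, and (4) with Markov's inequality gives $p\le\exp(-b_t^2/(2\sigma^2))$. Taking the geometric mean of the two resulting bounds on $\log(1/p)$,
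$$\frac12\log\frac1p\ge\frac12\sqrt{0.45\cdot\frac{b_t^2}{2\sigma^2}}\ge\frac{b_t\sqrt d}{5\Delta_t}=\frac{\alpha\Lambda b_t}{\Delta_t}.$$
This also holds if $b_t=0$.

By convexity of $F_t$, the Cauchy–Schwarz inequality and (4), the update in round $t$ multiplies the mass by at most
$$e^{-\alpha F_t(z_t)}\Big(p\;\mathbb E\,e^{-2\alpha\langle\nabla F_t(z_t),z-z_t\rangle}\Big)^{1/2}\le\exp\Big(-\alpha F_t(z_t)-\frac{\alpha\Lambda b_t}{\Delta_t}+\frac\alpha{\mu k}\Big).$$
The factors applied at the starts of stages do not increase the mass. Multiplying over spending rounds and comparing with (5) gives
$$\sum_t\Big(F_t(z_t)-F_t(u)+\frac{\Lambda b_t}{\Delta_t}\Big)\le\frac d\alpha\Big(2\log n+\frac92P\Big)+\frac{1+\log n}\mu+1=O(\sqrt d\log2n).$$
Replacing $b_t$ by $[H_t(z_t)]_+$ adds at most $\Lambda\sum_t\zeta/\Delta_t\le\Lambda$. By Lemma 5, the spending rounds therefore cost $O(\sqrt d\log2n)$. $\square$

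### A.4 Completing the proof

*Proof of Theorem 1.* A feasible interval contains at most one reset. Indeed, suppose $t<t'$ were consecutive resets in it. Then $K_{t'}\cap\{H_{t'}\le0\}=\bigcap_{q=t+1}^{t'}\{H_q\le0\}$ would contain the interval's comparators, so $t'$ would not be a reset.

A feasible interval therefore consists of at most two intervals without resets and at most one further round. That round has regret at most $1$ and $v_t\le1$. Lemma 3, inequality (2) and $H_{t,i}\le H_t+\varepsilon$ now give the violation bound, with additive constant $2\cdot3+1+56=63$.

For the regret, it suffices to consider an interval $I=[s,e]$ of length $n\le\tau$ with no reset, and $u\in\Theta_I$. Choose any $u^*\in K_{e+1}$. Let $\delta$ be the smallest value in the grid for $I$ that is at least $\max\{\|u-u^*\|,\sqrt\varepsilon\}$. Consider the two experts indexed by $(I,\delta)$. Since $u^*,c_t\in K_t$,
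$$\|u-c_t\|\le\delta+\operatorname{diam}K_t\le2\Delta_t\qquad(t\in I).$$
Thus (G1) holds in every stage, and each idle round costs at most $2\vartheta$.

We next check (G2) for a stage $[a,b]$ of scale $\Delta$. If two points satisfy $H_t\le0$ and are more than $\Delta/2$ apart, strong convexity gives $H_t\le-\mu\Delta^2/32$ at their midpoint. In particular, $\widehat H_t\le0$ there.

- Suppose $\Delta>\delta$. Then $\operatorname{diam}K_b>\Delta/2$. Let $u'$ be the midpoint of two points realizing this diameter. Both points satisfy $H_t\le0$ for $a\le t<b$, and $\|u'-c_a\|\le\operatorname{diam}K_a\le\Delta$.
- Suppose $\Delta=\delta$. Since $\Delta>\vartheta\ge1/n$, the value $\delta/2$ also belongs to the grid. So either $\|u-u^*\|>\Delta/2$ or $\varepsilon>\Delta^2/4$. In the first case, take $u'=(u+u^*)/2$. In the second, take $u'=u$, for which $H_t(u)\le-\varepsilon<-\Delta^2/4$. In both cases $\|u'-c_a\|\le2\Delta$.

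All stages are therefore good for $u$. By Lemma 7, the centroid expert has total cost $O(\chi(n)\log2n)$, including at most $2$ from idle rounds.

For the gradient expert, put $\Delta_*=\max\{n^{-1/2},\sqrt\varepsilon\}$. Its scales are distinct powers of two, each at least $\Delta_*$. Comparison with a geometric series gives, for $p\in\{1,2\}$,
$$\sum_{\Delta=2^j\ge\Delta_*}\frac{\log^p(2+n\Delta^2)}\Delta=O\Big(\frac{\log^p(2+n\Delta_*^2)}{\Delta_*}\Big).\tag{6}$$
Idle rounds occur only if $\Delta_*=n^{-1/2}$, and they then cost at most $2\sqrt n=2/\Delta_*$ in total. By Lemma 6 and (6), the total cost of this expert is
$$O\Big(\frac{\log(2+n\Delta_*^2)}{\Delta_*}\Big)=O\Big(\min\Big\{\sqrt n,\ \frac{\log(2+\varepsilon n)}{\sqrt\varepsilon}\Big\}\Big).$$
Apply (3) to the cheaper of the two experts. All the bounds are nondecreasing in $n$, so the theorem follows. $\square$

## Appendix B. Proof of Theorem 2

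*Proof.* Fix a feasible interval $I$ of length $n\le\tau$ and $u\in\Theta_I$. Put $r_t=\|c_t-u\|$. By (1) and nonexpansiveness of projection,
$$v_t\le r_t\le1,\qquad r_{t+1}^2\le e^{-\mu v_t}r_t^2\qquad(t\in I).$$
As in Lemma 3, the rounds with $r_t>1/n$ contribute at most $\frac2\mu\log n+1$ to $\sum_tv_t$. The other rounds contribute at most $1$. Inequality (2) gives the violation bound.

Since $r_t$ is nonincreasing, $I$ splits into $O(\log2n)$ consecutive pieces. On a final piece, possibly empty, $r_t\le n^{-1/2}$. On each other piece, $r_t\in(\Delta/4,\Delta/2]$ for a power of two $\Delta\in(n^{-1/2},2]$, and these scales are distinct.

Split each piece into dyadic intervals, with at most two of each length. This gives $O(\log^22n)$ intervals. We apply (3) to one expert on each, so the terms $\eta^{-1}\log4N$ total $O(\log T\log^22n)$. It remains to bound the costs.

On the final piece, use the idle experts. They cost at most $\sqrt n$ in total.

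On a piece of scale $\Delta$, use idle experts on the dyadic intervals of length at most $\Delta^{-2}$. These have total length at most $4\Delta^{-2}$, so they cost $O(1/\Delta)$. There are $O(\log(2+n\Delta^2))$ longer dyadic intervals $[a,b]$. On each, use the gradient expert of scale $\Delta$.

Its stage covers all of $[a,b]$, because $\|c_t-c_a\|\le r_t+r_a\le\Delta$. Condition (G1) holds because $r_a\le\Delta/2$. Condition (G2) holds with $u'=u$, because
$$\widehat H_t(u)\le-\frac\mu4\Big(\frac\Delta4\Big)^2+\frac{\mu\Delta^2}{64}=0.$$
By Lemma 6, the piece costs $O(\Delta^{-1}\log^2(2+n\Delta^2))$. By (6) with $\Delta_*=n^{-1/2}$, these costs sum to $O(\sqrt n)$. $\square$

## Appendix C. Proofs of Theorem 3 and Corollary 1

In this appendix, $H_t$ denotes the single constraint, with no tolerance subtracted. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, drawn in advance. In both constructions, $\sigma_t$ is first revealed in round $t$, so it is independent of $\theta_t$.

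*Proof of Theorem 3(a).* Let $e_0,\dots,e_n$ be orthonormal, and let $r=n^{-1/2}$. Divide time into blocks of $n$ rounds, the last possibly incomplete. If $t$ is the $k(t)$th round of its block, set
$$F_t(\theta)=\|\theta\|^2-\langle e_0,\theta\rangle,\qquad H_t(\theta)=\|\theta\|^2+\frac r2\langle e_0,\theta\rangle-\sigma_t\langle e_{k(t)},\theta\rangle.$$
The origin is feasible in all rounds, and every realization lies in $\mathcal Q$. By independence,
$$\mathbb E\Big[H_t(\theta_t)+\frac r2F_t(\theta_t)\Big]=\Big(1+\frac r2\Big)\mathbb E\|\theta_t\|^2\ge0.\tag{7}$$

For a complete block $J$, define
$$u_J=\frac r4e_0+\frac{r^2}2\sum_{t\in J}\sigma_te_{k(t)}.$$
Then $\|u_J\|^2=5r^2/16$. For $t\in J$,
$$H_t(u_J)=\frac{5r^2}{16}+\frac{r^2}8-\frac{r^2}2<0,\qquad F_t(u_J)=\frac{5r^2}{16}-\frac r4\le-\frac r8,$$
where the last step uses $n\ge7$. Thus $u_J\in\Theta_J$. Averaging the assumed regret bound over the signs gives
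$$\mathbb E\sum_{t\in J}F_t(\theta_t)\le-\frac{\sqrt n}8+\frac{\sqrt n}{16}=-\frac{\sqrt n}{16}.$$
By (7), $\mathbb E\sum_{t\in J}H_t(\theta_t)\ge1/32$. The complete blocks together form a feasible interval with expected violation at least $\lfloor T/n\rfloor/32$. Some fixed choice of signs attains at least this value. $\square$

*Proof of Theorem 3(b).* Let $L=\lfloor\log_4(3\min\{d,\tau\}+1)\rfloor$. Starting at round $1$, take consecutive blocks $J_0,\dots,J_{L-1}$ with $|J_j|=4^j$. They occupy $(4^L-1)/3\le\min\{d,\tau\}$ rounds, so each of these rounds can be given its own coordinate vector $e_t$. Put
$$u^{(j)}=\frac38\,4^{-j}\sum_{t\in J_j}\sigma_te_t,\qquad u=\sum_{j<L}u^{(j)}.$$
Let $F_t(\theta)=\|\theta\|^2$. For $t\in J_j$, let
$$H_t(\theta)=\Big\|\theta-\sum_{i<j}u^{(i)}\Big\|^2-\sigma_t\langle e_t,\theta\rangle+\frac3{16}4^{-j}.$$
Repeat the last constraint in any remaining rounds.

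By orthogonality, $\|\sum_{i\ge j}u^{(i)}\|^2\le\frac3{16}4^{-j}$. In particular, $u$ and all its partial sums have norm below $1/2$, so the constraints are $4$-Lipschitz. Moreover,
$$H_t(u)\le\Big(\frac3{16}-\frac38+\frac3{16}\Big)4^{-j}=0.$$
Every realization therefore lies in $\mathcal Q$.

By independence, $\mathbb EH_t(\theta_t)\ge\frac3{16}4^{-j}$ for $t\in J_j$. The expected violation over the $L$ blocks is at least $3L/16$, and some fixed choice of signs attains at least this value. $\square$

*Proof of Corollary 1.* On $\mathcal Q$ we have $GS=8$, so normalization divides function values by $8$. Apply Theorem 1 with $\varepsilon=V/(16T)$. In the original units, the violation is at most $V/2+O(\log(2\min\{d,T\}))$, which is at most $V$ if $C$ is large enough. Since $\chi(\tau)\le\sqrt{d\log2T}$, the regret is
$$O\big(\sqrt{\min\{d,\tau,T/V\}}\,\log^{3/2}T\big).$$

For the lower bound, take $n=\min\{d-1,\tau,\lfloor T/(64V)\rfloor\}\ge7$. Since $V\ge1$,
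$$\frac{\lfloor T/n\rfloor}{32}\ge\frac{\lfloor64V\rfloor}{32}>V.$$
By Theorem 3(a), every learner that respects the budget has, on some sequence in $\mathcal Q$,
$$\mathbb E\operatorname{FairSAR}(T,\tau)\ge\mathbb E\operatorname{FairSAR}(T,n)>\frac{\sqrt n}{16}=\Omega\big(\sqrt{\min\{d,\tau,T/V\}}\big).\qquad\square$$
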